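# The Emitter Capacity of Spectrum Cartography Under Arbitrary Sensor Layouts

Claude

*Autonomous unpublished manuscript*

**Abstract**—Radio map disaggregation recovers the spatial loss field and the power spectrum of every emitter from measurements of their sum. Under the block-term tensor model, existing guarantees concern particular sampling patterns, and typically allow no more emitters than frequency bands. This work determines how many emitters an *arbitrary* sensor layout can resolve. Suppose that $N$ sensors observe $K$ bands and that one loss field has $d$ degrees of freedom. Let $\tau$ be the largest number of disjoint sensor groups that each locally determine one loss field, capped at $\lfloor N/(d+K-1)\rfloor$. We prove that up to $\tau(K-1-2\sqrt{K\ln N})$ emitters are blindly and uniquely separated almost surely, whereas $(\tau+1)K$ emitters are not. The multi-emitter problem therefore reduces, with an asymptotically exact constant, to a packing problem for one emitter in one band. Restrictions on sensor placement cost asymptotically no extra sensors, as long as the permitted region can support the emitters. The law extends to every analytic model of the loss fields, including smooth deep generative models. A version for narrowband sensors is also established.

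**Index Terms**—block-term decomposition, fiber sampling, identifiability, matroid base packing, radio map, spectrum cartography, tensor completion

## I. Introduction

Spectrum cartography estimates received power over space and frequency from a small number of sensors. Tasks such as interference management also need to know which emitter contributes what. A system designer thus faces a basic question: given the places where sensors may be installed, how many emitters can be told apart?

Zhang, Fu, Wang, Zhao and Hong [1] put this question in tensor form. They modeled the *spatial loss field* (SLF) of each emitter as an $I\times J$ matrix of rank $L$. A radio map with $R$ emitters and $K$ bands then follows the multilinear rank-$(L,L,1)$, or LL1, model [2]. They proved that the SLFs and the *power spectral densities* (PSDs) are identifiable under several systematic patterns, motivated by legal and privacy restrictions on sensor placement. These patterns contain a fully sampled subtensor that is identifiable by itself, and the guarantees require $R\le K$ and $LR<I+J$. For random deployment they completed each band separately, and left open whether joint processing is provably better.

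More is known when $R\le K$. The data then reveal the span of the sampled SLFs, and the trisecant lemma applies [3], [4]. For complete LL1 tensors this gives $R\le\min\{K,(I-L)(J-L)\}$ [5]. Algebraic conditions for tensors with missing fibers appear in [6], and canonical polyadic decomposition (CPD) of fixed rank from random entries is treated in [7].

Two general tools reach $R>K$. The first multiplies by $K$ the number of components that can be identified from a single band [8, Lemma 3.1]. It does not take LL1 beyond $R=K$, because one band cannot separate even two low-rank matrices. The second [9] uses an irreducible group action, so it applies to complete tensors. It loses about $d+K$ emitters, where $d=L(I+J-L)$. This loss is negligible for large complete tensors, but can exceed the entire capacity of a sparse layout.

**Contributions.** Let $\nu$ be the largest number of disjoint sensor groups that each determine a generic rank-$L$ matrix up to finitely many candidates. Put $\tau=\min\{\nu,\lfloor N/(d+K-1)\rfloor\}$. We show that, for every layout of $N$ sensors with $\nu\ge1$, the largest number $R^\star$ of separable emitters satisfies
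$$
\tau\big(K-1-2\sqrt{K\ln N}\big)-1<R^\star<(\tau+1)K .
$$
The uniqueness is global, and the layout needs neither regularity nor randomness. We deduce the asymptotically minimal number of sensors in a restricted region, and the separation threshold under random deployment. We prove the same law for all analytic SLF models, which include generative priors of the kind used in [10] when the activations are analytic. Finally, we treat sensors that observe arbitrary subsets of the bands.

The main step shows that, as far as the kernel of the Jacobian is concerned, an emitter does no more harm than *erasing one band with probability $1/\tau$*.

Several ingredients have precedents. Comparison with erasures is a known device in information theory [11]. A binomial estimate of similar flavor, for sums of random tensor-product subspaces over finite fields, appears in [12, Sec. 3.4]; that linear setting corresponds to known PSDs. Carrying auxiliary subspaces through an induction goes back to [13], and the count $\tau(d+K-1)\le N$ also occurs in [8]. Our passage to global uniqueness adapts the classical tangency and trisecant arguments [14]. The new ingredients are a recursion that accounts for unknown PSDs, and the lemmas that verify its hypothesis from single-emitter information.

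**Notation.** We write $[n]=\{1,\dots,n\}$. Both $\circ$ and $\otimes$ denote outer products, and $\langle\cdot\rangle$ denotes the linear span. The space of vectors supported on $E$ is $\mathbb R^E$. A property is *generic* if it holds outside the zero set of a nonzero analytic function. It then holds on an open dense set of full measure.

## II. Problem Statement

We consider the noiseless model of [1],
$$
\underline X=\sum_{r=1}^R S_r\circ c_r,\qquad S_r=A_rB_r^\top ,
$$
where $A_r\in\mathbb R^{I\times L}$, $B_r\in\mathbb R^{J\times L}$, $c_r\in\mathbb R^K$, $L<\min\{I,J\}$ and $K\ge2$.

A *layout* is a set $\Omega\subseteq[I]\times[J]$ of $N\ge2$ sensor locations. Let $s_r\in\mathbb R^N$ be the restriction of $S_r$ to $\Omega$. Band $k$ is observed by the sensors in $\Omega_k\subseteq\Omega$, and every sensor observes at least one band. A sensor is *wideband* if it observes all bands. Until Section IV-D all sensors are wideband, so that the data are $\sum_r s_r\otimes c_r$.

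An *exact fit* is any choice of real parameters for $R$ emitters that reproduces the data. Zero terms are allowed.

**Definition 1.** We say that $R$ emitters are *separable* if, for almost all ground-truth parameters, every exact fit has the same terms $s_r\otimes c_r$ up to order. They are *identifiable* if the same holds for the terms $S_r\circ c_r$. The *emitter capacity* $R^\star$ is the largest separable $R$.

Call $\Omega$ *completing* if almost every rank-$L$ matrix is the only matrix of rank at most $L$ with its values on $\Omega$. This property is needed for identifiability even with one emitter. Once the emitters are separated, it recovers each $S_r$ from $s_r$. Hence
$$
\text{identifiable}\iff\text{separable, and }\Omega\text{ is completing}. \tag{1}
$$
All dependence on $R$ and $K$ lies in separability, which is our subject.

## III. Preliminaries: Bases and Strength of a Layout

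Rank-$L$ matrices have $d=L(I+J-L)$ degrees of freedom. For a set $E$ of locations, let $\rho(E)$ be the generic rank of the Jacobian of $(A,B)\mapsto(AB^\top)|_E$. This is the rank function of the matrix completion matroid [15]. A *basis* is a set of $d$ locations with $\rho=d$. It is a minimal set that determines a generic SLF up to finitely many candidates.

From now on, $\Omega$ contains a basis. For weights $w_\ell\ge0$ on the sensors, the *strength* is
$$
\sigma(w)=\min_{E\subseteq\Omega:\ \rho(\Omega\setminus E)<d}\ \frac{\sum_{\ell\in E}w_\ell}{d-\rho(\Omega\setminus E)} . \tag{2}
$$
The denominator counts the degrees of freedom that are visible only from $E$. We write $\sigma$ for the strength under unit weights. Note that $1\le\sigma\le N/d$.

We use three published results.

**Fact 1** [16]. *The layout contains $\tau$ disjoint bases if and only if $|E|\ge\tau(d-\rho(\Omega\setminus E))$ for all $E\subseteq\Omega$.*

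Thus $\nu=\lfloor\sigma\rfloor$. It can be computed in polynomial time by matroid partitioning, using the single-emitter Jacobian at a random point.

**Fact 2** [17, Thm. 3.4.3]. *Under a smooth map, the image of the points where the differential has rank less than $r_0$ has zero $r_0$-dimensional Hausdorff measure.*

**Fact 3** [18]. *Let $Y_\ell$ be independent positive semidefinite $d\times d$ matrices with $\|Y_\ell\|\le\eta$ and $\sum_\ell\mathbb EY_\ell=pI_d$. For $0<\epsilon<1$, we have $\sum_\ell Y_\ell\succeq(1-\epsilon)pI_d$ with probability at least $1-d\,e^{-\epsilon^2p/(2\eta)}$.*

## IV. Main Results

### A. The Capacity of an Arbitrary Layout

For $m\ge1$, let $\beta(m)$ be the unique $\mu\in(0,m)$ such that
$$
H_m(\mu):=m\ln(m/\mu)-m+\mu=2\ln N .
$$
The function $H_m$ decreases on $(0,m]$. It is at least $(m-\mu)^2/(2m)$, and at least $m\ln(m/(e\mu))$. Therefore
$$
\beta(m)\ge\max\Big\{m-2\sqrt{m\ln N},\ \frac me N^{-2/m}\Big\}. \tag{3}
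$$

**Theorem 1.** *Let $\Omega$ be any layout of wideband sensors that contains a basis, and let*
$$
\kappa=\min\Big\{\sigma,\ \frac{N}{d+K-1}\Big\}.
$$

1. *If $R\le\lfloor\kappa\rfloor\,\beta(K-1)$, or if $R\le\min\{K,N-d\}$, then $R$ emitters are separable. If $\Omega$ is completing, they are identifiable.*
2. *If $R>\kappa K$, or if $R>N-d+1$, then almost surely there is a continuum of exact fits with different terms.*

Appendix D gives the proof. The two conditions involving $N-d$ are essentially known [3], [4], and are included so that all layouts are covered.

If $\kappa<1$, then $N-d<K-1$, so $R^\star$ equals $N-d$ or $N-d+1$. If $\kappa\ge1$, the theorem determines $R^\star$ up to an absolute constant factor whenever $K\ge\ln N$. Moreover, uniformly over all layouts and all $L$,
$$
R^\star=(1+o(1))\,\kappa K\qquad\text{as }\ \kappa\to\infty,\quad K/\ln N\to\infty .
$$

**Remark 1.** For $L=1$, regard $\Omega$ as a bipartite graph on the rows and columns. Bases are spanning trees, and completing means connected. The largest generically identifiable rank of a CPD with missing fibers is therefore governed by the number of edge-disjoint spanning trees of the sampling graph.

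**Remark 2.** The full grid has $\sigma=IJ/d$ (see Appendix D). For the dimensions $I=J=101$, $K=128$, $L=4$ used in [1], we have $\lfloor\kappa\rfloor=11$ and $\beta(127)>70$. Hence $770\le R^\star\le1420$. For the same tensor, the uniqueness bound in [5] gives $128$, and the nondefectivity bound in [9] gives $501$.

**Remark 3.** The floor in $\lfloor\kappa\rfloor$ cannot be removed. Take the full grid with $L=1$, $I$ fixed and $J=K^2\to\infty$. Then $\kappa$ tends to $I$ from below. Exchanging the second and third modes and applying part 2 gives $R^\star\le(I-1)(K-1)+1$. The lower bound is thus asymptotically attained.

### B. Restricted and Random Sensor Deployment

Suppose that sensors may be placed only in a region $\mathcal A$. Write $\kappa_{\mathcal A}$ and $\beta_{\mathcal A}$ for $\kappa$ and $\beta(K-1)$ evaluated at the layout $\mathcal A$.

**Corollary 1.** *Let $\mathcal A$ be completing.*

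1. *If $R\le\lfloor\kappa_{\mathcal A}\rfloor\beta_{\mathcal A}$, some layout in $\mathcal A$ with at most $\lceil R/\beta_{\mathcal A}\rceil(d+K-1)+d$ sensors identifies $R$ emitters.*
2. *If $R>\kappa_{\mathcal A}K$, no layout in $\mathcal A$ does.*
3. *Every layout that identifies $R$ emitters, restricted or not, has at least $R(d+K-1)/K$ sensors.*

When $R/K\to\infty$ and $K/\ln(IJ)\to\infty$, the counts in parts 1 and 3 agree asymptotically. The shape of the permitted region thus decides whether the task is feasible, but does not affect the leading-order number of sensors.

**Corollary 2.** *Place a sensor at each location independently with probability $p$. Let $\bar N=pIJ$ and $0<\epsilon<1$. With probability at least $1-d\,e^{-\epsilon^2\bar N/(2d)}$, the layout contains a basis and $\kappa\ge(1-\epsilon)\bar N/(d+K-1)$.*

Both corollaries are proved in Appendix D. By Corollary 2, if $\bar N\gg d\ln d+K$ and $K\gg\ln(IJ)$, then about $R(d+K)/K$ random sensors separate $R$ emitters. Each SLF is then known up to finitely many candidates. Adding $L$ full rows and $L$ full columns, which is $d$ sensors, makes it unique.

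In contrast, band-by-band completion needs at least $LR(I+J-LR)$ sensors when $LR<\min\{I,J\}$, and the whole grid otherwise. For wideband sensors, this establishes the advantage of joint processing that was left open in [1].

### C. General Models of the Loss Fields

Let $g:\Theta\to\mathbb R^N$ be real analytic on a connected open set, and let the sampled SLFs be $s_r=g(\theta_r)$. Let $T_\theta$ be the range of $Dg(\theta)$. We make two assumptions:

- We have $g(\theta)\in T_\theta$ for all $\theta$. This holds whenever $g$ includes a free gain.
- The image of $g$ spans $\mathbb R^N$. Otherwise, replace $\mathbb R^N$ by that span.

Let $d$ be the generic dimension of $T_\theta$. Let $\Theta^\circ$ be the set where $\dim T_\theta=d$ and $g(\theta)\ne0$. For subspaces $W\subseteq\mathbb R^N$, define
$$
a(W)=\min_{\theta\in\Theta^\circ}\dim(T_\theta\cap W),\qquad
\sigma_g=\min_{W:\,a(W)>0}\frac{\dim W}{a(W)} .
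$$

**Theorem 2.** *For every such $g$, the separability statements in both parts of Theorem 1 hold with $\sigma$ replaced by $\sigma_g$.*

Appendix C gives the proof. The model $g$ is fixed and need not be generic. For instance, it can be any trained network with analytic activations and a free gain. Geometrically, this is the setting of Terracini's problem on simultaneous decompositions [3]. Unlike [3, Thm. 3.3] and [8], we do not assume that a single band resolves several components.

**Remark 4.** Some dependence of $K$ on $N$ is necessary in Theorem 2. Let $g(u,h)=uh$, where $u$ is a linear form and $h$ is a form of degree $K$ in $v(K+1)$ variables. Fix the integer $v\ge2$ and let $K\to\infty$, so that $\ln N=O(K)$.

The function $\dim W-\sigma_ga(W)$ has a largest minimizer, by the submodularity noted in Appendix C. This subspace is nonzero and invariant under changes of variables, so it is the whole space. Hence $\sigma_g=N/d$ and $\kappa\to v+1$. However, any $K+1$ tangent spaces share the vector $u_1\cdots u_{K+1}$, and any $K+1$ PSDs are dependent. The necessary condition in Appendix C then gives $R^\star\le K$.

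### D. Narrowband Sensors

We return to the LL1 model, and let sensor $\ell$ observe an arbitrary set of $w_\ell$ bands.

**Theorem 3.**

1. *If $R>\sigma(w)$, then $R$ emitters are not separable, even if the PSDs are known.*
2. *Let $F$ be a set of wideband sensors, and partition the bands into $b\ge2$ classes. For $\ell\notin F$, let $w^{(i)}_\ell$ be the number of bands of class $i$ that $\ell$ observes. Set $w^{(i)}_\ell=0$ on $F$. Suppose that, for some real $\tau\ge1$,*
$$
\sigma(w^{(i)})\ge\tau\ \text{ for all } i,\qquad |F|\ge\lceil\tau\rceil b .
$$
*Then $R$ emitters are separable for every $R\le\tau\beta(b-1)$.*

**Corollary 3.** *Let $F$ be a set of wideband sensors. Let $w^\circ$ equal $w$ outside $F$ and zero on $F$, and put $M=\min\{\sigma(w^\circ),|F|\}$. Let $0<\epsilon<1$. If $M$ and all $w_\ell$ are at least $700\,\epsilon^{-4}\ln^2N$, then $R$ emitters are separable for every $R\le(1-\epsilon)M$.*

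Appendix E contains both proofs. By themselves, the sensors outside $F$ cannot resolve more than $\sigma(w^\circ)$ emitters, even with known PSDs. With about one wideband sensor per emitter, placed anywhere, they nearly reach this limit blindly. In this regime only the number of bands seen by each sensor matters, and the choice of bands does not.

**Remark 5.** Theorem 3 quantifies the spectral–spatial trade-off noted in [1]. Let $\tau$ be an integer and let $k_0$ divide $K$. Split the spectrum into blocks of $k_0$ bands, give each block its own $\tau$ disjoint bases, and add $\tau K$ wideband sensors. With single bands as classes, this design separates $\lfloor\tau\beta(K-1)\rfloor$ emitters from $\tau K(d+K)$ measurements. For $K\gg\ln N$, that is asymptotically one measurement per unknown, for every bandwidth $k_0$ for which the design fits on the grid.

## V. Conclusion

The number of emitters that a layout can resolve is governed by its strength for a single emitter, multiplied by the number of bands and capped by the parameter count. This holds for all layouts and all analytic SLF models, and it is asymptotically exact when $\kappa$ and $K/\ln N$ grow.

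Our results concern exact identifiability. They provide neither an efficient algorithm nor noise bounds near capacity. We also leave open whether the $\ln N$ term can be removed for LL1, and what the capacity is without wideband sensors.

## Appendix A: The Erasure Recursion

In Appendices A–C, $g$ is any model as in Section IV-C. The LL1 model is the case $g(A,B)=(AB^\top)|_\Omega$. We abbreviate $T_r=T_{\theta_r}$.

A *class* $\mathcal B$ is a nonempty set of bands. Let $\mathcal H_{\mathcal B}$ be the space of arrays indexed by the observed pairs $(\ell,k)$ with $k\in\mathcal B$. An outer product, viewed in $\mathcal H_{\mathcal B}$, is restricted to these pairs. For a subspace $P\subseteq\mathbb R^N$, let $P_{\mathcal B}$ be the image of $P\otimes\mathbb R^{\mathcal B}$ in $\mathcal H_{\mathcal B}$.

For a subspace $W\subseteq\mathcal H_{\mathcal B}$, define
$$
a_{\mathcal B}(W)=\min_{\theta\in\Theta^\circ,\ 0\ne c\in\mathbb R^{\mathcal B}}\dim\{(t,\gamma)\in T_\theta\times\mathbb R^{\mathcal B}:\ t\otimes c+g(\theta)\otimes\gamma\in W\}-1 .
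$$
The subtracted dimension is the scaling direction $(g(\theta),-c)$. If $\mathcal B$ is one band observed by all sensors, then $a_{\mathcal B}=a$.

Both $a$ and $a_{\mathcal B}$ are minima of upper semicontinuous functions of $W$, so they are upper semicontinuous on each Grassmannian. Every dimension that we minimize over parameters is a constant minus the rank of an analytic matrix. Such minima are therefore attained generically.

Call $P$ *$\tau$-good for $\mathcal B$* if
$$
\tau\,a_{\mathcal B}(W)\le\dim W-\dim P_{\mathcal B}\qquad\text{for all }W\supseteq P_{\mathcal B}. \tag{4}
$$

Fix disjoint classes $\mathcal B_1,\dots,\mathcal B_m$. For $0\le R\le n$, an *$(R,n)$-configuration* consists of $\theta_1,\dots,\theta_n\in\Theta^\circ$ and $c_1,\dots,c_R\in\mathbb R^K$. We require $s_1,\dots,s_n$ to be independent on $\Omega_k$ for every band $k$ in these classes. The last $n-R$ fields are auxiliary. With $P=\langle s_1,\dots,s_n\rangle$ and $\mathcal M\subseteq[m]$, put
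$$
Z_{\mathcal M}(P)=\Big\{(t_r)\in\bigoplus_{r\le R}T_r/\langle s_r\rangle:\ \sum_{r}t_r\otimes c_r\in P_{\mathcal B_i}\ \text{ for all }i\in\mathcal M\Big\}.
$$
Let $f(R,n,\mathcal M)$ be the minimum of $\dim Z_{\mathcal M}(P)$ over all $(R,n)$-configurations. Then $0\le f\le R(d-1)$.

**Proposition 1.** *Let $\tau\ge1$ and $q=\lceil\tau\rceil$. Assume the following.*

- *(H1) Every band $k$ in the classes has $|\Omega_k|\ge q(m+1)$.*
- *(H2) For each class and each $0\le n\le qm$, the tuples $(\theta_1,\dots,\theta_n)$ for which $\langle s_1,\dots,s_n\rangle$ is $\tau$-good are dense in some nonempty open set.*

*Then $f(R,R,[m])=0$ for every $R\le\tau\beta(m)$.*

*Proof.* The image of $g$ spans $\mathbb R^N$, so (H1) makes generic tuples into configurations for all $n\le q(m+1)$. Only such $n$ occur below.

*Step 1: $f$ is nondecreasing and convex in $n$.* Add two generic auxiliary fields $s,s'$ to a generic configuration. By independence on each $\Omega_k$,
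$$
Z_{\mathcal M}(P+\langle s\rangle)\cap Z_{\mathcal M}(P+\langle s'\rangle)=Z_{\mathcal M}(P).
$$
Both spaces on the left lie in $Z_{\mathcal M}(P+\langle s,s'\rangle)$. Suppressing $R$ and $\mathcal M$, we get $f(n)\le f(n+1)$ and $2f(n+1)\le f(n)+f(n+2)$.

*Step 2: the recursion.* Let $1\le R\le n\le qm$, $i\in\mathcal M$, $\mathcal M'=\mathcal M\setminus\{i\}$ and $\mathcal B=\mathcal B_i$. We claim that
$$
f(R,n,\mathcal M)\le\Big(1-\frac1\tau\Big)f(R-1,n-1,\mathcal M)+\frac1\tau f(R-1,n-1+q,\mathcal M'). \tag{5}
$$
Write
$$
f_0=f(R-1,n-1,\mathcal M),\quad f_1=f(R-1,n-1,\mathcal M'),\quad f_2=f(R-1,n,\mathcal M').
$$
A generic $(R-1,n-1)$-configuration with span $P'$ has $\dim Z_{\mathcal M}(P')=f_0$ and $\dim Z_{\mathcal M'}(P')=f_1$. It also has $\dim Z_{\mathcal M'}(P'+\langle g(\theta)\rangle)=f_2$ for generic $\theta$. By (H2), we can fix such a configuration with $P'$ being $\tau$-good for $\mathcal B$.

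Consider the linear map
$$
\psi:Z_{\mathcal M'}(P')\to\mathcal H_{\mathcal B}/P'_{\mathcal B},\qquad (t_r)\mapsto\sum_{r<R}t_r\otimes c_r .
$$
Its kernel is $Z_{\mathcal M}(P')$. Write its image as $W/P'_{\mathcal B}$. By (4),
$$
a_{\mathcal B}(W)\le(f_1-f_0)/\tau . \tag{6}
$$
The space $W$ has been fixed before the last emitter is chosen.

Now choose generic $\theta$ and $c\in\mathbb R^{\mathcal B}$. Add an emitter with field $s=g(\theta)$, whose PSD equals $c$ on $\mathcal B$ and zero elsewhere. This gives an $(R,n)$-configuration with span $P=P'+\langle s\rangle$. Let $Z^+$ be its space for $\mathcal M$. Since $f$ is a minimum, $f(R,n,\mathcal M)\le\dim Z^+$.

The new emitter is silent in the classes of $\mathcal M'$. Hence every $(z,t)\in Z^+$ has $z\in Z_{\mathcal M'}(P)$, this space being formed with the old emitters. The subspace $Z^0\subseteq Z^+$ on which $z\in Z_{\mathcal M'}(P')$ therefore has codimension at most $f_2-f_1$.

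Since $P_{\mathcal B}=P'_{\mathcal B}+s\otimes\mathbb R^{\mathcal B}$, the space $Z^0$ is the image of
$$
Y=\{(z,t,\gamma)\in Z_{\mathcal M'}(P')\times T_\theta\times\mathbb R^{\mathcal B}:\ \psi(z)+t\otimes c+s\otimes\gamma\equiv0 \bmod P'_{\mathcal B}\}
$$
under $(z,t,\gamma)\mapsto(z,\,t\bmod s)$. This map kills $(0,s,-c)\in Y$.

The projection of $Y$ to $(t,\gamma)$ has kernel $\ker\psi$. Its image consists of the pairs with $t\otimes c+s\otimes\gamma\in W$. Thus $\dim Y=f_0+a_{\mathcal B}(W)+1$. With (6), we obtain
$$
f(R,n,\mathcal M)\le f_0+\frac{f_1-f_0}{\tau}+(f_2-f_1).
$$
By Step 1 and $q\ge\tau$, we have $f_2-f_1\le\big(f(R-1,n-1+q,\mathcal M')-f_1\big)/\tau$. This proves (5).

*Step 3: solving the recursion.* Let $\mu=R/\tau\le\beta(m)<m$. Let $J_t$ count the successes in the first $t$ of a sequence of independent trials with success probability $1/\tau$. Follow the states
$$
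\big(R-t,\ \ R-t+qJ_t,\ \ [m-J_t]\big),
$$
and stop as soon as $t=R$ or $R-t+\tau J_t\ge\tau m$.

Before stopping, $J_t<m$ and $R-t+qJ_t<\tau m+(q-\tau)m=qm$. So (5) applies at every step, and $f(R,R,[m])$ is at most the expected value of $f$ at the stopping state. That value is zero if $t=R$, and is always at most $R(d-1)$. Hence
$$
f(R,R,[m])\le R(d-1)\,\Pr\Big\{\max_{t\le R}\,(J_t-t/\tau)\ge m-\mu\Big\}.
$$
Apply Doob's maximal inequality to the submartingale $e^{\lambda(J_t-t/\tau)}$ with $\lambda=\ln(m/\mu)$. The probability is at most
$$
\exp\big(-\lambda m+\mu(e^\lambda-1)\big)=e^{-H_m(\mu)}\le N^{-2}.
$$
Since $R<qm\le N$ and $d\le N$, we get $f(R,R,[m])<1$. Being an integer, it is zero. ∎

## Appendix B: From the Jacobian to Global Uniqueness

**Lemma 1.** *Let $\Phi$ be a nonconstant analytic map on a connected open set. For almost every $\omega$, the following holds. Whenever $\Phi(\omega')=\Phi(\omega)$, there is an analytic map $\varphi$, defined near $\omega$, with $\varphi(\omega)=\omega'$ and $\Phi\circ\varphi=\Phi$.*

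*Proof.* Let $r_0$ be the maximal rank of $D\Phi$. The points of rank $r_0$ have full measure. By the constant rank theorem, they are covered by countably many open sets $U_i$, each mapped submersively onto an embedded analytic $r_0$-manifold $M_i$.

Near a point of $M_i\cap M_j$, restrict local analytic equations of $M_j$ to a connected neighborhood in $M_i$. If they all vanish identically, the two manifolds coincide locally. Otherwise their common zeros form a null set. Hence the points at which some $M_i$ and $M_j$ meet without coinciding locally have zero $r_0$-dimensional measure. By Fact 2, so does the image of the points of smaller rank.

The preimage of these sets is null in each $U_i$. For $\omega$ outside it, we have $\omega\in U_i$ and $\omega'\in U_j$, with $M_i=M_j$ near $\Phi(\omega)$. Let $\varphi$ be $\Phi$ followed by a local section of $U_j\to M_j$ through $\omega'$. ∎

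**Lemma 2.** *If $2\le R\le N-d$, then generically $\dim(T_1+T_2+\langle s_1,\dots,s_R\rangle)\ge d+R$.*

*Proof.* Fix a generic $W=T_2+\langle s_3,\dots,s_R\rangle$. It has dimension $d+R-2\le N-2$. Let $y(\theta)=g(\theta)\bmod W$, and suppose that $Dy$ has rank at most one everywhere.

Since $y$ lies in the range of $Dy$, all partial derivatives of $y$ are multiples of $y$ wherever $y\neq0$. So $y$ stays in a fixed line locally, and by analyticity globally. This is impossible, because the image of $y$ spans $\mathbb R^N/W$. Hence $Dy$ has generic rank at least two. ∎

**Proposition 2.** *Let $R\le N-d$. Then $R$ emitters are separable under either of the following conditions.*

- *(a) At least $R$ sensors are wideband, and the bands are partitioned into $b$ classes with $f(R,R,[b]\setminus\{i\})=0$ for every $i$.*
- *(b) All sensors are wideband and $R\le K$.*

*Proof.* Let $\Phi$ map $\omega=(\theta_r,c_r)_r$ to the data. Take a generic $\omega$ for which Lemma 1 holds, an exact fit $\omega'$, and the map $\varphi$. Denote the components of $\varphi$ by $(\theta'_j,c'_j)$, and put $s'_j=g(\theta'_j)$ and $P=\langle s_1,\dots,s_R\rangle$. We first show that $s'_j\in P$ throughout a neighborhood of $\omega$.

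Under (b), the data matrix has column space $P$, of dimension $R$. So the $R$ vectors $s'_j$ span $P$.

Under (a), the identity $\Phi\circ\varphi=\Phi$ shows that the range of $D\Phi$ at the fit contains its range at the ground truth. The latter has maximal dimension, so the two are equal. Therefore, for each band $k$, there are $t_r\in T_r$ and $\gamma_r\in\mathbb R^K$ such that, on the observed entries,
$$
s'_j\otimes e_k=\sum_r(t_r\otimes c_r+s_r\otimes\gamma_r).
$$
Let $i$ be the class of $k$. The left side vanishes on the other classes, so $(t_r)\in Z_{[b]\setminus\{i\}}(P)=0$. Thus $t_r\in\langle s_r\rangle$, and $s'_j$ agrees on $\Omega_k$ with a combination of the $s_r$. The $s_r$ are independent on the wideband sensors, so the coefficients do not depend on $k$. Hence $s'_j\in P$.

In both cases $s'_j=\sum_r\alpha_{jr}s_r$, with coefficients that are analytic near $\omega$. Differentiating with respect to $\theta_r$ gives
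$$
\alpha_{jr}T_r\subseteq T_{\theta'_j}+P .
$$
Suppose that two coefficients of $s'_j$ are nonzero. Then $0\ne s'_j\in T_{\theta'_j}\cap P$, so the right side has dimension at most $d+R-1$. It contains $P$ and two of the $T_r$, which contradicts Lemma 2.

Thus $s'_j=\alpha_js_{\pi(j)}$ for some scalars $\alpha_j$ and some map $\pi:[R]\to[R]$. Comparing the data on the wideband sensors gives $c_r=\sum_{j:\,\pi(j)=r}\alpha_jc'_j$. Every $c_r$ is nonzero, so $\pi$ is onto and hence a permutation. It follows that $s'_j\otimes c'_j=s_{\pi(j)}\otimes c_{\pi(j)}$. ∎

## Appendix C: Proof of Theorem 2

**Lemma 3.** *Let $\tau\le\sigma_g$ be a positive integer and let $0\le n\le N-\tau d$. For a dense set of tuples $(\theta_1,\dots,\theta_n)$, the span $P=\langle s_1,\dots,s_n\rangle$ has dimension $n$ and satisfies $\tau a(W)\le\dim W-n$ for all $W\supseteq P$.*

*Proof.* Put $\delta(W)=\dim W-\tau a(W)$. Evaluating at one generic $\theta$ gives
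$$
a(W+W')+a(W\cap W')\ge a(W)+a(W').
$$
So $\delta$ is integer-valued and submodular. We use induction on $n$. The case $n=0$ is the assumption $\tau\le\sigma_g$.

Suppose that $P$ has the stated property and $n<N-\tau d$. The minimum of $\delta$ over $W\supseteq P$ is then $n$, since $\delta(P)\le n$. By submodularity, the minimizers are closed under sums, so there is a largest one, $W^*$. It is a proper subspace, because $\delta(\mathbb R^N)=N-\tau d>n$.

A generic $s=g(\theta)$ lies outside $W^*$. Then no $W\supseteq P+\langle s\rangle$ is a minimizer, and integrality gives $\delta(W)\ge n+1$. Each new parameter can be chosen in any open set, which proves density. ∎

*Sufficiency.* Let $\tau=\lfloor\kappa\rfloor\ge1$, so that $\tau(K-1)\le N-\tau d$. Take any $m=K-1$ single bands as classes. Then (H1) holds because $N\ge\tau K$, and (H2) is Lemma 3. If $R\le\tau\beta(K-1)$, then $R\le N-d$, and Propositions 1 and 2(a) give separability. The case $R\le\min\{K,N-d\}$ is Proposition 2(b).

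*Necessity.* The map $\Phi$ is the map $\Psi(\omega)=(s_r\otimes c_r)_r$ followed by summation and sampling. Both $\Phi$ and $\Psi$ have constant rank near a generic point. If the rank of $\Phi$ is smaller, some curve in a fiber of $\Phi$ changes $\Psi$, which gives a continuum of different fits. To avoid this, summation and sampling must be injective on
$$
\bigoplus_{r=1}^R\,(T_r\otimes c_r+s_r\otimes\mathbb R^K). \tag{7}
$$
This has three consequences.

- The space (7) has dimension $R(d+K-1)$, so $R(d+K-1)\le NK$.
- The subspace $\bigoplus_r(T_r\cap W)\otimes c_r$ is mapped into $W\otimes\mathbb R^K$. So $R\,a(W)\le K\dim W$ for all $W$, that is, $R\le K\sigma_g$.
- If $R>N-d+1$, some nonzero $t\in T_1$ equals $\sum_{r\ge2}\alpha_rs_r$. Then $t\otimes c_1=\sum_{r\ge2}s_r\otimes\alpha_rc_1$, which violates injectivity. ∎

## Appendix D: Proofs of Theorem 1 and Corollaries 1–2

*Theorem 1.* The LL1 map satisfies the assumptions of Section IV-C, since scaling $A$ scales $g$ and every unit vector is a value of $g$. By Theorem 2 and (1), it remains to show that $\sigma_g=\sigma$.

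We have $a(\mathbb R^E)=d-\rho(\Omega\setminus E)$, so $\sigma_g\le\sigma$. Conversely, for $\lambda>0$, let $D_\lambda$ multiply entry $(i,j)$ by $\lambda^{iJ+j}$. This is a scaling of rows and columns, so $a(D_\lambda W)=a(W)$.

The exponents are distinct. An echelon basis of $W$ therefore shows that, as $\lambda\to0$, the space $D_\lambda W$ tends to a coordinate subspace $\mathbb R^E$ with $|E|=\dim W$. By upper semicontinuity,
$$
\sigma\,a(W)\le\sigma\,a(\mathbb R^E)\le|E|=\dim W .\qquad\blacksquare
$$

*Corollary 1.* Parts 2 and 3 follow from Theorem 1, since identifiability from a subset of $\mathcal A$ implies identifiability from $\mathcal A$.

For part 1, let $\tau=\lceil R/\beta_{\mathcal A}\rceil\le\lfloor\kappa_{\mathcal A}\rfloor$. By Fact 1, choose $\tau$ disjoint bases in $\mathcal A$, and add locations until there are $\tau(d+K-1)$. By Theorem 1, every layout in $\mathcal A$ containing this one separates $R$ emitters. We show that at most $d$ more locations make it completing.

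Write a generic rank-$L$ matrix as $A[\,I_L\ \ B'\,]$. Its entries are polynomials of degree at most two in $d$ variables. By Bézout's theorem, the field of rational functions in these variables has degree at most $2^d$ over the subfield generated by the entries of a basis. Adjoining an entry outside the current subfield at least halves this degree.

After at most $d$ additions from $\mathcal A$, every entry in $\mathcal A$ is therefore a rational function of the chosen entries. With denominators cleared, these identities hold on all matrices of rank at most $L$. The denominators are generically nonzero. So the chosen entries almost surely determine all entries in $\mathcal A$, and hence the matrix. ∎

*Corollary 2.* Choose $A$ and $B$ with orthonormal columns and with rows of squared norms $L/I$ and $L/J$, respectively. On the full grid, the orthogonal projector onto the tangent space at $AB^\top$ has constant diagonal
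$$
L/I+L/J-L^2/(IJ)=d/(IJ).
$$
Let $u_\ell\in\mathbb R^d$ be the rows of a matrix whose columns are an orthonormal basis of this space. By Fact 3, $G=\sum_{\ell\in\Omega}u_\ell u_\ell^\top\succeq(1-\epsilon)pI_d$ with the stated probability.

On this event, the restriction $T$ of the tangent space to $\Omega$ has dimension $d$. Its projector has diagonal entries $u_\ell^\top G^{-1}u_\ell\le d/((1-\epsilon)\bar N)$. Therefore
$$
d-\rho(\Omega\setminus E)\le\dim(T\cap\mathbb R^E)\le\sum_{\ell\in E}u_\ell^\top G^{-1}u_\ell\le\frac{d\,|E|}{(1-\epsilon)\bar N}.
$$
This gives $N/d\ge\sigma\ge(1-\epsilon)\bar N/d$, and the claim follows. For the full grid, $G=I_d$, and the same argument gives $\sigma=IJ/d$. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 3

*Theorem 3, part 1.* Keep the PSDs fixed. The space $\bigoplus_r(T_r\cap\mathbb R^E)\otimes c_r$ has dimension $R(d-\rho(\Omega\setminus E))$, and it affects only $\sum_{\ell\in E}w_\ell$ measurements. Take $E$ attaining (2), and apply the constant rank argument of Appendix C.

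*Theorem 3, part 2.* Let $q=\lceil\tau\rceil$ and take any $m=b-1$ classes. Condition (H1) holds because $F\subseteq\Omega_k$ for all $k$.

To check (H2), fix a class $\mathcal B=\mathcal B_i$ and $n\le qm$. Split $F$ into disjoint sets $F_1$ and $F_2$, with $|F_1|=n$ and $|F_2|\ge q$. We first show that $P=\mathbb R^{F_1}$ is $\tau$-good for $\mathcal B$.

Let $W\supseteq P_{\mathcal B}$, and multiply entry $(i',j,k)$ by $\lambda^{(i'J+j)K+k}$. This scales rows, columns and bands, so it preserves $a_{\mathcal B}(W)$ and the space $P_{\mathcal B}$. Let $\lambda\to0$. By upper semicontinuity, it suffices to treat $W=P_{\mathcal B}\oplus\mathbb R^E$, where $E$ is a set of observed entries at sensors outside $F_1$.

Take generic $(\theta,c)$, so that $s=g(\theta)$ and $c$ have no zero entries. Let
$$
Y=\{(t,\gamma)\in T_\theta\times\mathbb R^{\mathcal B}:\ t\otimes c+s\otimes\gamma\in W\}.
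$$
Let $p_1$ be the dimension of $Y_1=\{t:(t,0)\in Y\}$. Let $p_2$ be the rank of $(t,\gamma)\mapsto\gamma\bmod c$ on $Y$. Since $(s,-c)\in Y$, we have $a_{\mathcal B}(W)=p_1+p_2$. We count two disjoint parts of $E$.

- For $\ell\in F_2$, the vectors $t(\ell)c+s(\ell)\gamma$ with $(t,\gamma)\in Y$ span at least $p_2$ dimensions. So $E$ has at least $p_2$ entries at each such sensor, and at least $\tau p_2$ entries in total at $F_2$.
- Let $U$ be the union of the supports of the vectors in $Y_1$. Then $p_1\le d-\rho(\Omega\setminus U)$. The set $E$ contains all observed entries of the class at the sensors in $U\setminus F$. These number $\sum_{\ell\in U}w^{(i)}_\ell\ge\tau p_1$.

Thus $|E|\ge\tau a_{\mathcal B}(W)$, which is (4).

Next, all $n$-dimensional spaces near $P$ are $\tau$-good. Otherwise there are $P^{(j)}\to P$ and spaces $W^{(j)}\supseteq P^{(j)}_{\mathcal B}$ violating (4). Since the sensors in $F_1$ are wideband, $P^{(j)}_{\mathcal B}$ eventually has dimension $n|\mathcal B|$ and tends to $P_{\mathcal B}$. A subsequence of the $W^{(j)}$ converges in a Grassmannian. By upper semicontinuity, its limit violates (4) for $P$, a contradiction.

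The space $P$ is spanned by unit vectors, which are values of $g$. Hence a nonempty open set of tuples has $\tau$-good span, and (H2) holds.

Finally, $\sigma(w^{(i)})>0$ forces $\Omega\setminus F$ to contain a basis. So $N-d\ge|F|\ge R$, and Propositions 1 and 2(a) apply. ∎

*Corollary 3.* Put $\delta=\epsilon/2$, $b=\lceil9\delta^{-2}\ln N\rceil\le10\,\delta^{-2}\ln N$ and $w_0=700\,\epsilon^{-4}\ln^2N$. Then $b/\delta\le w_0\le M\le N$.

Assign each band to a uniformly random class. By the Chernoff bound, for $\ell\notin F$,
$$
\Pr\{w^{(i)}_\ell<(1-\delta)w_\ell/b\}\le e^{-\delta^2w_0/(2b)}<N^{-2}.
$$
There are at most $N^2$ pairs $(\ell,i)$, so some partition avoids all these events. For that partition, $\sigma(w^{(i)})\ge\tau:=(1-\delta)M/b\ge1$ for every $i$. Also, $\lceil\tau\rceil b\le(1-\delta)M+b\le|F|$.

By (3), $\beta(b-1)\ge(1-\delta)b$. Theorem 3 now gives separability for all $R\le(1-\delta)^2M$, and $(1-\delta)^2\ge1-\epsilon$. ∎
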